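\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ox}{\overline{x}}

\begin{document}

\title{Replicator dynamics with diffusive mutations for games in extensive form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the replicator equation with diffusive mutations for finite games in
extensive form, with one population of mixed actions for each information set
and mutation rates of a common order $\sigma$. For generic games with perfect
information, no chance moves and two actions per node, we prove that every
solution converges to a unique stationary solution near the backward induction
equilibrium, provided the depth of the tree is at most
$\log_{3/2}\log(1/\sigma)-K$. The constant $K$ depends only on the payoff
margin and the ratio of the mutation rates, and the bound is sharp up to an
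additive constant. For every finite game with perfect recall, with any number
of actions, each limit of stationary solutions as $\sigma\to0$ has the outcome
of a sequential equilibrium.
\end{abstract}

\section{Introduction}

A basic question of evolutionary game dynamics is whether selection and
mutation lead to subgame-perfect play. Background can be found in the
monographs by Samuelson \cite{SA} and Cressman \cite{CR}. The difficulty is
that selection at a node is proportional to the probability of reaching it, so
that a threat which is never tested is never removed.

For replicator dynamics the classical answers are negative. Without mutations,
solutions can converge to equilibria that are not subgame perfect (Cressman \&
Schlag \cite{CS}). With mutations between pure strategies, such outcomes can
remain stable as the mutation rates tend to zero, even in a game with two moves
(Gale, Binmore \& Samuelson \cite{GBS}). Akdeniz \& van Veelen \cite{AV} trace
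the results of \cite{GBS} for the Ultimatum Game to a bias in the mutations,
and find that local mutations change them. The closest positive results are
those of Hart \cite{HA} and Gorodeisky \cite{GO}, who obtain backward induction
for Markov chains with large finite populations. In their models, however, the
probability of adopting a better action does not shrink with its payoff
advantage.

Ruijgrok \& Ruijgrok \cite{RR} derived a replicator equation on a continuous
strategy space, in which small mutations appear as a diffusion term with
coefficient $\sigma$. For mixed strategies in $2\times2$ games they found that
an inferior action is played with probability of order $\sigma^{1/3}$. For the
Ultimatum Game their numerical results suggest that the subgame-perfect
solution is approached as $\sigma\to0$, but very slowly. We show that the
exponent $1/3$ produces both effects, the approach and its slowness, in large
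classes of finite games.

In section 2 the equation of \cite{RR} is formulated on a game tree. In
section 3 we consider one decision under selection that varies arbitrarily in
time. The main estimate says that if a node is reached at an average rate
$p\gg\sigma$, then both of its successors are reached at an average rate of
order at least $p^{2/3}\sigma^{1/3}$. This is again much larger than $\sigma$.

Section 4 treats generic games with perfect information, no chance moves and
two actions per node. For any such game, any fixed ratio of the mutation rates
and small $\sigma$, all solutions converge to one stationary solution near the
backward induction equilibrium (Theorem \ref{main}). At a node that lies $k$
deviations off the equilibrium path, the probability of a mistake is of order
$\sigma^{\frac13(\frac23)^k}$. Convergence holds up to depth
$\log_{3/2}\log(1/\sigma)-O(1)$. In a game that is deeper by a bounded number
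of moves, backward induction can fail at the very first move (Theorem
\ref{sharp}).

In section 5 we allow imperfect information, chance moves, ties and any finite
number of actions. Assuming perfect recall, every limit of stationary solutions
has the outcome of a sequential equilibrium (Theorem \ref{seq}). Section 6
discusses the scope of the results.

\section{From the game tree to the continuous equation}

Consider a finite game in extensive form with perfect recall. Payoffs lie in
$[0,1]$, and chance moves, if any, have positive probabilities. As in the
gene-normal form of \cite{HA}, each information set $h$ has its own population,
which receives the payoff of the player who moves there. The separate equations
for proposers and responders in section 4 of \cite{RR} have the same structure.

An individual of population $h$ carries a mixed action $x=(x_a)$. This is a
point of a simplex $D_h$, which we take to be regular with edges of length one.
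The population has density $P_h(x,t)$ and mean $\ox_h(t)$. Under random
matching, play follows the behaviour strategy profile $(\ox_h)$. Let $p_v$ be
the probability of reaching the node $v$, and put $p_h=\sum_{v\in h}p_v$. Let
$V_{h,a}$ be the expected payoff of the mover, given that $h$ is reached and
action $a$ is chosen.

The payoff to type $x$ is $p_h\,V_h\cdot x$ plus a term independent of $x$. The
equation of \cite{RR} therefore becomes
\begin{equation}
\frac{\partial P_h}{\partial t}=p_h\,V_h\cdot(x-\ox_h)\,P_h+\sigma_h\Delta P_h,
\qquad \mathbf n\cdot\nabla P_h|_{\partial D_h}=0. \label{rep}
\end{equation}
Throughout, $0<\sigma<1$ and
\[
\sigma\le\sigma_h\le M\sigma
\]
for a fixed $M\ge1$.

The coefficients $p_hV_{h,a}$ are bounded polynomials in the means. Picard
iteration in Duhamel's formula thus gives a unique global solution for any
initial probability measures. Each $P_h$ is the normalisation of a solution of
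a linear heat equation with bounded potential, so it is a positive continuous
density for $t>0$.

For fixed coefficients, the only stationary density of population $h$ is the
normalised principal Neumann eigenfunction of $\sigma_h\Delta+p_hV_h\cdot x$.
It depends continuously on the coefficients, because the principal eigenvalue
is simple. Brouwer's theorem, applied to the means, shows that Eq.(\ref{rep})
has at least one stationary solution.

\section{A single decision with two actions}

Suppose that $h$ has two actions, $0$ and $1$, and let $x\in[0,1]$ be the
probability of action $1$. Put
\[
\tau=\sigma t,\qquad \mu_h=\sigma_h/\sigma,\qquad q_h=p_h/\sigma,\qquad
G_h=V_{h,0}-V_{h,1},\qquad z_h=q_hG_h .
\]
Note that $|z_h|\le q_h$. Dropping the index, Eq.(\ref{rep}) reads
\begin{equation}
P_\tau=\mu P_{xx}-z(\tau)(x-\ox)P,\qquad P_x(0,\tau)=P_x(1,\tau)=0.
\label{one}
\end{equation}
In this section $1\le\mu\le M$, and $z$ is a given bounded continuous function.

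\subsection{Discrete replicator dynamics}

For comparison, suppose that only pure actions exist, with mutations between
them at rate $\sigma$. The frequency of action $1$ satisfies
$x_\tau=-zx(1-x)+1-2x$, and for large $z$ its rest point is close to $1/z$. The
node following action $1$ is then reached with probability about $\sigma/G$.
After a single deviation, selection is thus of the same order as mutation. This
is the balance behind the results of \cite{GBS}.

\subsection{Stationary solutions}

For $z\ge0$, let $\lambda(z)$ be the lowest Neumann eigenvalue of
$-d^2/dx^2+zx$ on $[0,1]$. Let $\phi_z$ be its eigenfunction with integral one,
and $m(z)$ the mean of $\phi_z$. Integrating the eigenvalue equation gives
$\lambda(z)=z\,m(z)$. For constant $z$, the stationary solution of
Eq.(\ref{one}) is $\phi_{z/\mu}$.

Let $-\eta=-1.01879\ldots$ be the first zero of the derivative of the Airy
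function $Ai$. The asymptotic formula in the next lemma is that of \cite{RR},
section 3.3.2.

\begin{lemma}\label{stat}
The function $m$ is nonincreasing, and
$|\log m(z)-\log m(z')|\le|\log z-\log z'|$ for $z,z'>0$. Moreover
$m(z)\sim\eta z^{-1/3}$ as $z\to\infty$.
\end{lemma}

\begin{proof}
By Rayleigh's principle, $\lambda$ is concave and nondecreasing, and
$\lambda(0)=0$. So $m=\lambda/z$ is nonincreasing and $zm$ is nondecreasing,
which gives the first two claims.

By scaling, $z^{-2/3}\lambda(z)$ is the lowest Neumann eigenvalue $\Lambda(R)$
of $-d^2/dy^2+y$ on $[0,R]$, where $R=z^{1/3}$. On the half-line the lowest
eigenvalue is $\eta$, with eigenfunction $Ai(y-\eta)$. Using its restriction as
a test function gives $\limsup\Lambda(R)\le\eta$. The $L^2$-normalised
eigenfunction on $[0,R]$ therefore has squared norm $O(1/R)$ on $[R/2,R]$.
Cutting it off linearly on that interval gives a test function on the
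half-line, and $\eta\le\Lambda(R)+o(1)$.
\end{proof}

\subsection{Time-dependent selection}

\begin{lemma}\label{comp}
Let $P$ and $\widetilde P$ solve Eq.(\ref{one}) with coefficients $z$ and
$\widetilde z$, and the same $\mu$.
\begin{enumerate}
\item[(a)] If $z=\widetilde z$, then $P/\widetilde P\to1$ uniformly as
$\tau\to\infty$.
\item[(b)] If $P=\widetilde P=1$ at time $\tau_0$, then $P/\widetilde P$ is
nonincreasing in $x$ for as long as $z\ge\widetilde z$. In particular, $P$ is
nonincreasing in $x$ for as long as $z\ge0$.
\item[(c)] If $0\le z_-\le z(\tau)\le z_+$ for all large $\tau$, then
\[
m(z_+/\mu)\le\liminf\ox\le\limsup\ox\le m(z_-/\mu).
\]
If $z(\tau)\to z^*>0$, then $P\to\phi_{z^*/\mu}$ uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The densities are normalisations of solutions $u,\widetilde u$ of
$u_\tau=\mu u_{xx}-zxu$. By comparison with the Neumann heat kernel, the
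propagator of this equation over any unit time interval has a kernel between
two fixed positive constants $k_-$ and $k_+$. For $r=u/\widetilde u$, the value
$r(x,\tau+1)$ is therefore an average of $r(\cdot,\tau)$ with a density at
least $(k_-/k_+)\widetilde P(\cdot,\tau)$. In each unit of time the oscillation
of $r$ is multiplied by at most $1-k_-/k_+$, and its range does not expand. So
$r$ converges uniformly to a positive constant.

(b) Put $r=P/\widetilde P$ and $w=r_x$. Differentiating the equation for $r$
gives
\[
w_\tau=\mu w_{xx}+b_1w_x+b_0w-(z-\widetilde z)r,
\]
with $b_0,b_1$ bounded on bounded time intervals. Since $w=0$ at time $\tau_0$
and at $x=0,1$, the maximum principle gives $w\le0$. For the last statement
take $\widetilde z=0$ and $\widetilde P=1$.

(c) By (a) we may assume that $P=1$ at some large time $\tau_0$. Let $P^\pm$ be
the solutions with the same initial value and constant coefficients $z_\pm$. By
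(a) they converge uniformly to $\phi_{z_\pm/\mu}$. By (b), $P^+/P$ and $P/P^-$
are nonincreasing. This orders the three means, and it places
$P(x,\tau)/P(0,\tau)$ between the corresponding ratios for $P^+$ and $P^-$. For
the last claim let $z_\pm\to z^*$.
\end{proof}

The probability of reaching a node may oscillate strongly, so we work with time
averages. We say that a function $q\ge0$ \emph{has rate $L$} if
\[
\int_Iq\,\mathrm d\tau\ge L|I|-1\qquad\text{for every bounded time interval }I.
\]
The next lemma is the main estimate. It makes no assumption on the sign of $z$
or on the initial distribution.

\begin{lemma}\label{reach}
Suppose that $|z|\le q$ and that $q$ has rate $L\ge8$. Then $q\ox$ and
$q(1-\ox)$ both have rate $L^{2/3}/64$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $q\ox$. Put $\delta=4L^{-2/3}\le1$, and
suppose that $\int_Jq\ox\,\mathrm d\tau\le1/8$ for some $J=[s,s+2\delta]$. Let
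$H$ solve $H_\tau=\mu H_{xx}$ with Neumann conditions and $H=P$ at time $s$.
Since $\int|x-\ox|P\,\mathrm dx\le2\ox$, Duhamel's formula gives
\[
\|P(\cdot,\tau)-H(\cdot,\tau)\|_1\le2\int_Jq\ox\,\mathrm d\tau\le\tfrac14
\qquad(\tau\in J).
\]
On the second half of $J$, the cosine expansion of the heat kernel gives
\[
H\le1+2\sum_{n\ge1}e^{-\pi^2n^2\delta}\le1+(\pi\delta)^{-1/2}\le2\delta^{-1/2}.
\]
At these times the interval $[0,\sqrt\delta/8]$ has mass at most $1/4$ under
$H$, hence at most $1/2$ under $P$. So $\ox\ge\sqrt\delta/16$, and
\[
\int_Jq\ox\,\mathrm d\tau\ge\frac{\sqrt\delta}{16}(L\delta-1)\ge\frac7{16},
\]
a contradiction. Thus every interval of length $2\delta$ contributes more than
$1/8$. An interval $I$ contains at least $|I|L^{2/3}/8-1$ such intervals with
disjoint interiors, which proves the lemma.
\end{proof}

Selection of constant sign is effective even if it is strong only on average.

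\begin{lemma}\label{select}
Suppose that, after some time $\tau_0$, the function $z$ is nonnegative and has
rate $Z\ge1$. Then $\limsup\ox\le\sqrt{10M}\,Z^{-1/3}$.
\end{lemma}

\begin{proof}
By Lemma \ref{comp}(a) and (b) we may assume that $P$ is nonincreasing in $x$
after $\tau_0$. It is then a mixture of uniform densities on intervals $[0,Y]$
(Khinchine's representation), so that $\overline{x^k}=\mathbb EY^k/(k+1)$. With
$w=\overline{x^2}$ we get
\[
\overline{x^3}-\overline{x^2}\,\ox
=\tfrac14\mathbb EY^3-\tfrac16\mathbb EY^2\,\mathbb EY
\ge\tfrac1{12}\mathbb EY^3\ge\tfrac1{12}(3w)^{3/2}\ge\tfrac13w^{3/2}.
\]
Multiplying Eq.(\ref{one}) by $x^2$ and integrating yields
\[
w'=2\mu(1-P(1,\tau))-z(\overline{x^3}-\overline{x^2}\,\ox)
\le2M-\tfrac13zw^{3/2}.
\]
Put $w_0=Z^{-2/3}$ and $\kappa=\sqrt{w_0}/3$. Since
$w^{3/2}\ge\sqrt{w_0}(w-w_0)$, we have $w'\le2M-\kappa z(w-w_0)$. Gronwall's
inequality gives
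\[
\limsup w\le w_0+2M\int_0^\infty e^{-\kappa(Zs-1)}\,\mathrm ds
=(1+6Me^\kappa)w_0\le10Mw_0 .
\]
Finally, $\ox\le\sqrt w$.
\end{proof}

\section{Games with perfect information}

By a \emph{binary game} we mean a finite game with perfect information, no
chance moves and two actions at each decision node, in which backward induction
meets no ties. Its \emph{depth} $d$ is the largest number of moves in a play.

At each node $h$ we label the backward induction action by $0$, and call action
$1$ a \emph{mistake}. Its probability is $\eps_h=\ox_h$. Let $\gamma_h>0$ be
the loss to the mover from a mistake at $h$, when no later mistakes are made.
The \emph{margin} of the game is $\min_h\gamma_h$. On the path from the root to
a node $v$, let $j(v)$ be the number of moves and $k(v)$ the number of
mistakes.

A choice among $r$ actions can be coded as $r-1$ binary choices of the same
player. Every finite game with perfect information, no chance moves and no
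payoff ties then becomes a binary game with the same backward induction
outcome. The dynamics depend on the coding, and the theorem below applies to
each coding.

\subsection{Convergence to backward induction}

Define
\[
N(\sigma)=\log_{3/2}\log(1/\sigma).
\]

\begin{theorem}\label{main}
For $0<\gamma\le1$ and $M\ge1$ there are constants $K$ and $C$ such that the
following holds for every binary game with margin at least $\gamma$ and depth
\[
d\le N(\sigma)-K.
\]
\begin{enumerate}
\item[(a)] Eq.(\ref{rep}) has exactly one stationary solution $(P_h^*)$. For all
initial distributions, $P_h\to P_h^*$ uniformly as $t\to\infty$.
\item[(b)] In the stationary solution, play from any node leaves the backward
induction path with probability at most
$\min\{1/100,\;C\sigma^{\frac12(\frac23)^d}\}$.
\item[(c)] Fix the game and let $\sigma\to0$. Put
$c_h=\eta(\sigma_h/\gamma_h)^{1/3}$. Let $h_1,\dots,h_k$ be the nodes at which
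the path to $h$ makes a mistake, counted backwards from $h$. Then
\[
\eps_h^*\sim c_h\prod_{i=1}^kc_{h_i}^{-\frac13(\frac23)^{i-1}}.
\]
In particular, $\eps_h^*$ is of exact order $\sigma^{\frac13(\frac23)^k}$.
\end{enumerate}
\end{theorem}

The proof first goes down the tree to show that all nodes are reached, and then
up the tree to show that the right actions are learned. This division of roles
between mutation and selection also underlies \cite{HA}. A contraction argument
then excludes any remaining oscillation.

\begin{proof}
For $0\le j<d$ put
\[
L_j=2^{-18}\sigma^{-(2/3)^j},\qquad
s_j=\sqrt{10M}\,(\gamma L_j/2)^{-1/3},\qquad S=\sum_{j<d}s_j .
\]
Then $L_{j+1}=L_j^{2/3}/64$. Take $K\ge0$ and let
$R=\sigma^{-(2/3)^d}$, so that $R\ge\exp((3/2)^K)$. We have
\[
S\le C_0\sum_{i\ge1}R^{-\frac13(\frac32)^i}\le CR^{-1/2},
\]
where $C_0$ and $C$ depend only on $\gamma$ and $M$. Choose $K$ so large that
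\begin{equation}
S\le\gamma/100. \label{small}
\end{equation}
This also ensures that $L_j\ge8$ and $\gamma L_j/2\ge1$. Consider an arbitrary
solution, and write $h0$ and $h1$ for the successors of $h$.

\medskip\noindent\emph{Step 1: every node is reached.}
At the root, $q=1/\sigma$ has rate $L_0$. Further, $q_{h1}=q_h\eps_h$ and
$q_{h0}=q_h(1-\eps_h)$. By Lemma \ref{reach} and induction, $q_h$ has rate
$L_{j(h)}$ at every decision node.

\medskip\noindent\emph{Step 2: mistakes become rare.}
We claim that
\begin{equation}
\limsup|G_h-\gamma_h|\le2S,\qquad\limsup\eps_h\le s_{j(h)}. \label{rare}
\end{equation}
Suppose that this holds at all decision nodes after $h$. The backward induction
path from $h0$ or from $h1$ contains at most one node of each level $j$. So the
probability of leaving it is at most $S+o(1)$, which gives the first inequality
at $h$. By (\ref{small}), $G_h\ge\gamma/2$ for large $\tau$. From then on $z_h$
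is nonnegative and has rate $\gamma L_{j(h)}/2$, by Step 1. Lemma \ref{select}
gives the second inequality, and (\ref{rare}) follows by backward induction.

Fix a stationary solution and mark its quantities by a star. It satisfies
(\ref{rare}) as well, which proves (b).

\medskip\noindent\emph{Step 3: convergence.}
Define
\[
\alpha_h=\limsup|\log(\eps_h/\eps_h^*)|,\qquad
\Theta=\max_h4^{-k(h)}\alpha_h .
\]
These numbers are finite by Lemma \ref{comp}(c), since $0\le z_h\le1/\sigma$
for large $\tau$. We show that $\Theta=0$. As $\eps_h^*=m(z_h^*/\mu_h)$, Lemmas
\ref{stat} and \ref{comp}(c) give
\begin{equation}
\alpha_h\le\limsup|\log(p_h/p_h^*)|+\limsup|\log(G_h/G_h^*)|. \label{loop}
\end{equation}
The inequality $|\eps-\eps^*|\le\max(\eps,\eps^*)\,|\log(\eps/\eps^*)|$ and
(\ref{rare}) imply, for every decision node $g$,
\begin{equation}
\limsup|\eps_g-\eps_g^*|\le s_{j(g)}4^{k(g)}\Theta. \label{diff}
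\end{equation}

Consider the first term in (\ref{loop}). The probability $p_h$ is a product
over the nodes $g$ on the path to $h$. The nodes at which the path makes a
mistake contribute factors $\eps_g$, and they have $k(g)=0,\dots,k(h)-1$. The
others contribute factors $1-\eps_g$, which eventually exceed $1/2$, and they
have $k(g)\le k(h)$. Using (\ref{diff}) for the latter, we find
\begin{equation}
\limsup|\log(p_h/p_h^*)|\le(\tfrac13+2S)\,4^{k(h)}\Theta. \label{up}
\end{equation}

For the second term, fix the player who moves at $h$. Let $U_v$ be this
player's expected payoff from node $v$ onwards. At a decision node $g$,
\begin{align*}
U_g-U_g^*={}&(1-\eps_g^*)(U_{g0}-U_{g0}^*)+\eps_g^*(U_{g1}-U_{g1}^*)\\
&+(\eps_g-\eps_g^*)(U_{g1}-U_{g0}),
\end{align*}
while $U_v=U_v^*$ at terminal nodes. Define $\rho_d=0$ and
$\rho_j=(1+3s_j)\rho_{j+1}+s_j$, so that $\rho_j\le Se^{3S}$. Since
$k(g0)=k(g)$ and $k(g1)=k(g)+1$, backward induction with (\ref{diff}) gives
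\[
\limsup|U_v-U_v^*|\le\rho_{j(v)}4^{k(v)}\Theta .
\]
Now $G_h=U_{h0}-U_{h1}$, and both $G_h$ and $G_h^*$ are eventually at least
$\gamma/2$. Hence
\begin{equation}
\limsup|\log(G_h/G_h^*)|\le\frac{10}\gamma Se^{3S}\,4^{k(h)}\Theta.
\label{down}
\end{equation}

Substituting (\ref{up}) and (\ref{down}) in (\ref{loop}), and using
(\ref{small}), we obtain
\[
\Theta\le\Big(\frac13+2S+\frac{10}\gamma Se^{3S}\Big)\Theta\le\frac12\Theta .
\]
So $\Theta=0$. Then $z_h\to z_h^*>0$, and Lemma \ref{comp}(c) gives
$P_h\to P_h^*$ uniformly. As the solution was arbitrary, there is no other
stationary solution. This proves (a).

\medskip\noindent\emph{Step 4: the limit $\sigma\to0$.}
For a fixed game $S\to0$, so $G_h^*\to\gamma_h$. The constant $q_h^*$ has rate
$L_{j(h)}$, so $q_h^*\ge L_{j(h)}\to\infty$. Lemma \ref{stat} now gives
\[
\eps_h^*\sim c_h(p_h^*)^{-1/3},\qquad p_{h0}^*\sim p_h^*,\qquad
p_{h1}^*\sim c_h(p_h^*)^{2/3}.
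\]
Induction from the root yields
$p_h^*\sim\prod_{i=1}^kc_{h_i}^{(2/3)^{i-1}}$, and (c) follows.
\end{proof}

The Ultimatum Minigame of \cite{GBS} is a binary game of depth two. With
mutations between pure strategies, a state with fair offers can be stable if
the responders are sufficiently noisier than the proposers. Theorem \ref{main}
shows that under Eq.(\ref{rep}) no fixed ratio of the rates has this effect as
$\sigma\to0$. In a Centipede Game of fixed length, the theorem excludes cycles
for small $\sigma$. The probabilities of passing at successive nodes are then
of order $\sigma^{1/3},\sigma^{2/9},\sigma^{4/27},\dots$

\subsection{The critical depth}

The following \emph{Chain Game} shows that the condition on the depth is sharp.
Players $1,\dots,d$ move in turn, and each either stops or passes. A player who
stops ends the game and receives $3/4$, and the others receive $0$. If all
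pass, all receive $1$. Backward induction prescribes passing at every node, and
the margin is $1/4$ for every $d$.

\begin{theorem}\label{sharp}
Consider the Chain Game with $\sigma_h=\sigma\le1/2$ and
\[
d\ge N(\sigma)+27.
\]
Let all initial densities be uniform, and let $y_i$ be the probability that
player $i$ passes. Then $y_i\le1/2$ at all times for $i<d$, and
\[
\limsup_{t\to\infty}y_1\le m\Big(\frac1{12\sigma}\Big)=O(\sigma^{1/3}).
\]
\end{theorem}

\begin{proof}
In this proof $x$ denotes the probability of passing. Population $i$ satisfies
Eq.(\ref{one}) with $\mu=1$ and
\[
q_i=y_1\cdots y_{i-1}/\sigma,\qquad z_i=q_i(\tfrac34-y_{i+1}\cdots y_d).
\]
Suppose that $y_d$ reaches $2/3$ for the first time at $\tau=T$. On $[0,T]$ we
have $q_i/12\le z_i\le q_i$ for $i<d$. By Lemma \ref{comp}(b), $P_i$ is
nonincreasing and $y_i\le1/2$. Put $I=[\max(0,T-1),T]$ and
$B_i=\int_Iq_i\,\mathrm d\tau$. Then
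\begin{equation}
B_{i+1}\le B_i/2\qquad(i<d). \label{half}
\end{equation}

For large $B_i$ the decrease is much faster. Let $0<r\le1$, and let
$\psi(x)=\cos(\pi x/2r)$ on $[0,r]$ and $\psi=0$ elsewhere. Put
$F=\int\psi P_i\,\mathrm dx$, where $i<d$. Since $\psi$ and $P_i$ are both
nonincreasing, $2r/\pi=\int\psi\,\mathrm dx\le F\le1$. Integrating by parts
twice, and dropping the nonnegative boundary term $-\psi'(r^-)P_i(r)$, we get
\[
F'\ge\Big(z_i(y_i-r)-\frac{\pi^2}{4r^2}\Big)F.
\]
With $r=(1+B_i)^{-1/3}$ it follows that
\[
\frac{B_{i+1}}{12}\le\int_Iz_iy_i\,\mathrm d\tau
\le rB_i+\frac{\pi^2}{4r^2}+\log\frac\pi{2r}\le6(1+B_i)^{2/3}.
\]
So $1+B_{i+1}\le73(1+B_i)^{2/3}$. As $1+B_1\le\sigma^{-2}$, iteration gives
\[
B_{i+1}\le73^3\sigma^{-2(2/3)^i}.
\]
For $i=d-25\ge N(\sigma)+2$ the right-hand side is at most $73^3e$. Applying
(\ref{half}) twenty-four times gives $B_d\le2^{-24}\,73^3e<1/10$.

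By Duhamel's formula on $I$, the density $P_d(\cdot,T)$ lies within $B_d$, in
$L^1$, of a solution of the heat equation. That solution is uniform if $T\le1$.
Otherwise it has run for one unit of time, and is within
$2\sum_{n\ge1}e^{-\pi^2n^2}<10^{-3}$ of the uniform density. Hence
$y_d(T)<2/3$, a contradiction.

So $y_d<2/3$ at all times, and the bounds on $z_i$ and $y_i$ hold for ever. In
particular $z_1\ge1/(12\sigma)$, and Lemmas \ref{comp}(c) and \ref{stat}
complete the proof.
\end{proof}

For $d\le N(\sigma)-K$, every solution of the Chain Game converges to a state
in which all players pass with probability at least $0.99$. With a bounded
number of extra players there is a solution in which the first player almost
always stops. The critical depth is therefore $N(\sigma)+O(1)$.

\section{General games with perfect recall}

We return to the general games of section 2. An assessment is a behaviour
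strategy profile together with beliefs on each information set. It is
\emph{consistent} if it is a limit of completely mixed profiles with their
Bayesian beliefs. It is a \emph{sequential equilibrium} if, in addition, each
player's strategy is optimal from each of that player's information sets
onwards (Kreps \& Wilson \cite{KW}). The \emph{outcome} of a profile is the
distribution it induces on the terminal nodes.

We use the one-shot deviation principle of Hendon, Jacobsen \& Sloth
\cite{HJS}: in a finite game with perfect recall, a consistent assessment is a
sequential equilibrium if at no information set the mover can gain by changing
the action there alone.

McKelvey \& Palfrey \cite{MP} obtain sequential equilibria as limits of logit
equilibria. Their agents respond to the conditional payoffs $V_h$, however
rarely $h$ is reached. In Eq.(\ref{rep}) selection acts only through $p_hV_h$.

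\subsection{Stationary solutions on a simplex}

\begin{lemma}\label{simplex}
In a stationary solution of Eq.(\ref{rep}), suppose that
$Q=p_h/\sigma_h\ge1$. Then
\[
\max_aV_{h,a}-V_h\cdot\ox_h\le CQ^{-1/3},\qquad
\min_a\ox_{h,a}\ge cQ^{-1/3},
\]
where $c,C>0$ depend only on the number of actions at $h$.
\end{lemma}

\begin{proof}
Put $W(x)=Q(\max_aV_{h,a}-V_h\cdot x)\ge0$. Then $P=P_h$ is the principal
Neumann eigenfunction of $-\Delta+W$, with eigenvalue
$\lambda=\int WP\,\mathrm dx=W(\ox_h)$. Let $x^0$ be a vertex with $W(x^0)=0$,
and put $r=Q^{-1/3}/2$. On the support of $(r-|x-x^0|)^+$ we have $W=O(Qr)$.
With this test function, Rayleigh's principle gives $\lambda=O(r^{-2}+Qr)$. So
$\lambda\le CQ^{2/3}$ for some $C\ge1$, which is the first claim.

Next, $\|\Delta P\|_1=\|(W-\lambda)P\|_1\le2\lambda$. For $s=Q^{-2/3}/(8C)$,
the Neumann heat semigroup therefore satisfies
\[
\|e^{s\Delta}P-P\|_1\le2\lambda s\le\tfrac14 .
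\]
On a bounded convex domain of dimension $n$, its kernel is at most
$C_1s^{-n/2}\exp(-|x-y|^2/C_1s)$ for $s\le1$ (Davies \cite{DA}, Theorem 3.2.9).
So for a small constant $\theta>0$, the slab $\{x_a\le\theta\sqrt s\}$ has mass
at most $1/4$ under $e^{s\Delta}P$, and hence at most $1/2$ under $P$. It
follows that $\ox_{h,a}\ge\theta\sqrt s/2$.
\end{proof}

\subsection{The limit of small mutation rates}

\begin{theorem}\label{seq}
Consider a finite game with perfect recall, and a sequence of stationary
solutions of Eq.(\ref{rep}) with $\sigma\to0$ and $M$ fixed. Suppose that their
profiles of means converge to $\xi$. Then $\xi$ has the outcome of a sequential
equilibrium. If the game has perfect information, $\xi$ itself is subgame
perfect.
\end{theorem}

The proof separates the information sets that feel selection from those that do
not, and corrects play at the latter. A similar completion, on inactive
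subtrees, is used for steady states of a learning model in \cite{OP}.

\begin{proof}
Index the sequence by a superscript $n$, and let $\xi^n$ be the profile of
means. It is completely mixed. Passing to a subsequence, we may assume that the
beliefs $p_v^n/p_h^n$ converge to $\beta_v$ for all $v\in h$. We may also assume
that for each $h$ the ratio $p_h^n/\sigma^n$ either tends to infinity or stays
bounded. We call $h$ \emph{active} in the first case and \emph{inactive} in the
second.

\medskip\noindent\emph{Step 1: a deviation at an active set leads only to
active sets.}
Let $h$ be active, let $v\in h$ have $\beta_v>0$, and let $a$ be any action at
$h$. Suppose that, after $a$ is played at $v$, the decision node $w$ is reached
with positive probability under $\xi$. By Lemma \ref{simplex}, for large $n$
and some $c_1,c_2>0$,
\[
\frac{p_w^n}{\sigma^n}\ge c_1\frac{p_h^n}{\sigma^n}\,\xi_{h,a}^n
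\ge c_2\Big(\frac{p_h^n}{\sigma^n}\Big)^{2/3}\to\infty .
\]
So the information set of $w$ is active.

\medskip\noindent\emph{Step 2: the inactive sets.}
For large $n$, consider the following auxiliary game. At active sets, play is
fixed to be $\xi^n$. Each inactive set has an agent, who receives the payoff of
the mover and must give every action probability at least $1/n$. By Nash's
theorem this game has an equilibrium. It defines a completely mixed profile
$\widehat\xi^n$ of the original game.

Along a further subsequence, these profiles and their beliefs converge to a
consistent assessment $(\widehat\xi,\widehat\beta)$. At active sets
$\widehat\xi=\xi$. At an inactive set, an action that is not conditionally
optimal under $\widehat\xi^n$ has probability $1/n$. So in the limit no
one-shot deviation at an inactive set is profitable.

\medskip\noindent\emph{Step 3: the active sets.}
If the path to a node $v$ meets no inactive set, then $\widehat p_v^n=p_v^n$.
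Otherwise, consider the first node on this path that lies in an inactive set.
It has the same probability under both profiles, and this probability is
$O(\sigma^n)$. In either case
\[
\widehat p_v^n-p_v^n=O(\sigma^n).
\]
Hence $\widehat\beta=\beta$ on every active set $h$.

By Step 1, play after any action at a node $v\in h$ with $\beta_v>0$ has the
same distribution under $\widehat\xi$ as under $\xi$. The conditional payoff of
action $a$ in $(\widehat\xi,\widehat\beta)$ is therefore $\lim V_{h,a}^n$. By
the first inequality of Lemma \ref{simplex}, $\xi_h$ uses only actions that
maximise this limit.

By the one-shot deviation principle, $(\widehat\xi,\widehat\beta)$ is a
sequential equilibrium. Every information set reached with positive probability
under $\xi$ is active, so $\xi$ and $\widehat\xi$ have the same outcome. With
perfect information, Step 1 and induction from the root show that all decision
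nodes are active. In that case $\widehat\xi=\xi$.
\end{proof}

In general the conclusion holds only for the outcome. Let three players choose
$0$ or $1$ simultaneously, each receiving $1$ for action $0$ and nothing for
action $1$. If all three choose $1$, a fourth player chooses between the
payoffs $1$ and $0$. Take all mutation rates equal to $\sigma$. In the
stationary solution the fourth player moves with probability
$m(1/\sigma)^3\sim\eta^3\sigma$. This player's probability of choosing the
wrong action therefore tends to $m(\eta^3)>0$, and the limit profile is not
subgame perfect.

\section{Conclusions}

Whether replicator dynamics respect backward induction depends on the form of
the mutations. When mutations exchange pure actions, one deviation reduces the
strength of selection to the order of the mutation rate. When they change a
mixed action in small steps, a deviation only replaces the ratio $q$ of
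selection to mutation by a quantity of order $q^{2/3}$. This ratio stays large
after any fixed number of successive deviations, which gives global convergence
in binary games. The same estimate gives sequential equilibrium outcomes for
limits of stationary solutions in all finite games with perfect recall.

The recursion also explains why the limit is approached so slowly. The critical
depth grows like $N(\sigma)$, which rises only from about $7.5$ to about $13.4$
when $\sigma$ falls from $10^{-9}$ to $10^{-100}$. We have not tried to
optimise the additive constants in Theorems \ref{main} and \ref{sharp}.

Several cases are not covered. For nodes with three or more actions, taken as a
simplex without binary coding, our results concern stationary solutions only.
We have assumed that the different decisions of one player are inherited
independently. Games with a continuum of actions, such as the Ultimatum Game of
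\cite{RR}, lie outside the theorems. Finally, the diffusion term presupposes
mutation steps that are small compared with the width $\sigma^{1/3}$ of the
distributions. It would be interesting to describe the transition to the regime
of \cite{GBS} as the steps become larger.

\end{document}
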